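# A SHORT PROOF OF THE DIMENSION THEOREM FOR COGNITIVE MAPS IN MINIMAL REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cognitive map gives states coordinates in which actions have predictable effects. A recent theorem shows that such coordinates form the dominant principal components of a minimal linear network that predicts the next state. Their number is $G-1+d_{\rm inc}$, where $G$ counts the components of the transition graph and $d_{\rm inc}$ counts independent action increments. The existing proof imports a classification of all minimal networks and then analyzes a rank-one perturbation of their spectrum. Here, we prove the full theorem without either step. Stretching one hidden direction shows that activity and readout have equal norms along every direction. The dominant subspace then follows from the equality cases of two orthogonal projections, one for regression and one for centering. The proof is self-contained and uses one scalar derivative and elementary linear algebra.

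## 1 INTRODUCTION

Cognitive maps describe an environment through the relations among its states (Tolman, 1948). Anonymous (2027) model them as the hidden activity of a two-layer linear network that predicts the next state with the smallest possible activity and readout. Their main result has two parts. The first identifies the dominant PCA subspace with the centered coordinates that each action shifts by a fixed amount (their Theorem 2.4). The second computes its dimension from the transition graph (their Theorem 2.5).

Their proof is the only one we know, and most of its work lies in passing from the task to the hidden layer. It starts from Theorem 3.5 of Braun et al. (2025), which parametrizes every minimal network by a singular value decomposition and a semi-orthogonal embedding. In those coordinates, centering is a rank-one perturbation of a diagonal matrix. The perturbed eigenvectors are classified by cases, and the answer is carried from left singular vectors to right singular vectors and then to hidden units.

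A separate line of work shows that norm minimization makes adjacent layers *balanced*. This principle appears in linear systems theory (Helmke, 1993) and is developed for deep linear networks by Lindsey & Menon (2025). Arora et al. (2018) use balance to express the Gram matrices of the factors as powers of those of their product. Saxe et al. (2019) relate minimum-norm weights to a unique representational geometry. Our Lemma 2.2 is the standard first-variation argument for balance, restricted to one direction. We prove it in full and claim no novelty for it.

Here, we show that balance is enough for the whole passage from task to hidden layer. The principal axes are simply the task coordinates multiplied by the transposed readout, so the minimization problem never has to be solved. We keep two short arguments of Anonymous (2027): the projection bound with its use of the stay action, and the rank–nullity count. Both are proved again below. Our contribution is the direct argument that connects them to the network.

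## 2 THEORETICAL RESULTS

We state the balance property first, then the geometric theorem, and then the dimension formula. The appendix contains all proofs and relies on no cited result.

### 2.1 MINIMAL REPRESENTATIONS ARE BALANCED

The data are $P$ transitions $(s_i,a_i,s_i')$, possibly repeated, of a deterministic system with $D_s$ states and $D_a$ actions. Write $e_j$ for a one-hot vector. Column $i$ of the input matrix $X$ is $[e_{s_i};e_{a_i}]$, and column $i$ of the target matrix $Y$ is $e_{s_i'}$. A network has weights $W_1\in\mathbb R^{D_h\times(D_s+D_a)}$ and $W_2\in\mathbb R^{D_s\times D_h}$, and hidden representation $H=W_1X$. All vector norms are Euclidean.

We use two orthogonal projections of $\mathbb R^P$,

$$\Pi=X^+X,\qquad C=I-\tfrac1P\mathbf 1\mathbf 1^\top .$$

The first projects onto the range of $X^\top$, and the second onto the vectors whose entries sum to zero. The least-squares prediction is $Z=Y\Pi$.

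**Definition 2.1** (Braun et al., 2025)**.** The pair $(W_1,W_2)$ is a *minimum-representation-norm solution* (MRNS) if it minimizes $\|H\|_F^2+\|W_2\|_F^2$ subject to $W_2W_1XX^\top=YX^\top$.

**Lemma 2.2.** *Every MRNS satisfies $W_2H=Z$ and*

$$\|H^\top u\|=\|W_2u\|\qquad\text{for all }u\in\mathbb R^{D_h}. \tag{1}$$

See Appendix A for the proof. Thus, the amount of activity along a hidden direction can be read from the readout alone.

### 2.2 THE READOUT CARRIES TASK COORDINATES TO THE DOMINANT PCA SUBSPACE

View $f\in\mathbb R^{D_s}$ as a function on states and $\delta\in\mathbb R^{D_a}$ as a function on actions. Consider the homogeneous linear system

$$f(s_i')-f(s_i)=\delta(a_i),\qquad i=1,\dots,P. \tag{2}$$

The $f$-parts of its solutions form the vector space $\mathcal F$ of *action-consistent task coordinates*. It contains the constant function $\mathbf 1$.

**Assumption 1.** Each state is the target of exactly $n_{\rm vis}\ge1$ samples, so that $YY^\top=n_{\rm vis}I$.

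**Assumption 2.** There is a stay action $a_0$ such that $(s,a_0,s)$ is observed for every state $s$.

**Definition 2.3.** Put $\sigma=\sqrt{n_{\rm vis}}$. The *dominant PCA subspace* of an MRNS is $\ker(HCH^\top-\sigma I)$, and $d_{\rm task}$ is its dimension.

The next theorem shows that $\sigma$ is the theoretical upper bound $\sigma_{\max}(Z)$ used by Anonymous (2027), so this agrees with their definition. As in their appendix, the covariance $HCH^\top$ is unnormalized. Dividing it by $P$ changes the bound to $\sigma/P$ and leaves the eigenspaces unchanged.

**Theorem 2.4** (Anonymous, 2027)**.** *Suppose that Assumptions 1 and 2 hold.*

*(a) The largest singular value of $Z$ is $\sigma$, and its left singular subspace is $\mathcal F$.*

*(b) For every MRNS, all eigenvalues of $HCH^\top$ are at most $\sigma$, and*

$$f\longmapsto\sigma^{-1/2}\,W_2^\top f$$

*is a linear isometry from $\mathcal F\cap\mathbf 1^\perp$ onto the dominant PCA subspace. Along the axis obtained from a unit vector $f$, sample $i$ has PCA score $\sigma^{-1/2}f(s_i')$. In particular,*

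$$d_{\rm task}=\dim(\mathcal F\cap\mathbf 1^\perp)=\dim\mathcal F-1 .$$

See Appendix B.1 for the proof. The score formula comes from the appendix of the original paper. It says that the dominant components place each sample at the task coordinates of its next state, up to one common scale.

### 2.3 COUNTING DIMENSIONS ON THE TRANSITION GRAPH

**Assumption 3.** Each action occurs in the data.

Let $G$ count the connected components of the undirected graph on the states with edges $\{s_i,s_i'\}$. Let $d_{\rm inc}$ be the dimension of the space of $\delta$-parts of solutions of (2).

**Theorem 2.5** (Anonymous, 2027)**.** *If Assumptions 1–3 hold, then*

$$d_{\rm task}=G-1+d_{\rm inc}.$$

*Suppose further that the actions are $a_0$ and $p$ pairs $\{a,\bar a\}$, and that $(s',\bar a,s)$ is observed whenever $(s,a,s')$ is observed with $a\neq a_0$. Then $0\le d_{\rm inc}\le p$ and $d_{\rm task}\le G+p-1$.*

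See Appendix B.2 for the proof. A coordinate is specified by its increments and one offset per component, and centering removes one offset.

## 3 WORKED EXAMPLES

### 3.1 CLOSING A TRACK INTO A RING REMOVES ITS COORDINATE

Take three states in a row with actions left, right and stay. Observe each available transition once, and repeat the stay at each end, so that $n_{\rm vis}=3$. Then $\mathcal F\cap\mathbf 1^\perp$ is spanned by $(-1,0,1)$. Every MRNS therefore has exactly one dominant component, with eigenvalue $\sqrt3$.

Now replace the two repeated stays by a right move $3\to1$ and a left move $1\to3$. Summing (2) around the ring in each direction forces $\delta=0$. Hence $d_{\rm task}=0$, and every PCA eigenvalue is strictly below $\sqrt3$. The proof needs no separate case for such tasks.

### 3.2 SEPARATE MAPS MAY HAVE SEPARATE STAY LABELS

Anonymous (2027) compare two disconnected planar mazes under shared and map-specific action labels. With shared labels, $G=2$ and $d_{\rm inc}=2$, so $d_{\rm task}=3$. With map-specific labels, each maze has its own stay action, so Assumption 2 does not hold as stated. Remark B.1 shows that the dimension formula still applies. Each maze has its own horizontal and vertical increment, giving $d_{\rm inc}=4$ and $d_{\rm task}=5$. Both values agree with those reported in that paper.

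## 4 DISCUSSION

The theorem needs only one consequence of minimality: stretching a hidden direction cannot lower the cost to first order. The two proofs compare as follows.

| Step | Original proof | Present proof |
|---|---|---|
| Minimality | Imported classification of all minimizers | One scalar derivative |
| Hidden axes | Left and right singular bases and an embedding | Multiplication by $W_2^\top$ |
| Centering | Case analysis of a rank-one perturbation | Equality in $\lVert Cv\rVert\le\lVert v\rVert$ |

The fact that centering cannot raise the spectrum is already visible, in singular-vector coordinates, in equation 3 of Anonymous (2027). Their case analysis could be shortened on that basis, but the resulting proof would still rest on the classification of minimizers. Balance removes that dependence as well.

The argument is specific to linear networks, where every hidden direction can be stretched without changing the output. Minimum-norm geometry in nonlinear networks, whose symmetries differ, is studied by Theiss et al. (2026).

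## AI USE STATEMENT

This paper was written by an AI system.

## REPRODUCIBILITY STATEMENT

No code was used. The proofs and examples can be checked by hand.

## REFERENCES

Anonymous. Geometry of cognitive maps in minimal representations. Submitted to the *International Conference on Learning Representations*, 2027.

Sanjeev Arora, Nadav Cohen, and Elad Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *International Conference on Machine Learning*, 2018. arXiv:1802.06509.

Lukas Braun, Erin Grant, and Andrew M. Saxe. Not all solutions are created equal: An analytical dissociation of functional and representational similarity in deep linear neural networks. In *International Conference on Machine Learning*, 2025. arXiv:2609.38998.

Uwe Helmke. Balanced realizations for linear systems: A variational approach. *SIAM Journal on Control and Optimization*, 31(1):1–15, 1993.

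Kathryn Lindsey and Govind Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.

Andrew M. Saxe, James L. McClelland, and Surya Ganguli. A mathematical theory of semantic development in deep neural networks. *Proceedings of the National Academy of Sciences*, 116(23):11537–11546, 2019.

Marvin Theiss, Lukas Braun, Andrew M. Saxe, and Erin Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.

Edward C. Tolman. Cognitive maps in rats and men. *Psychological Review*, 55(4):189–208, 1948.

## APPENDIX

## A PROOF OF BALANCE

*Proof of Lemma 2.2.* The constraint reads $(W_2H-Y)X^\top=0$, so $(W_2H-Y)\Pi=0$. Since $H\Pi=H$, this gives $W_2H=Z$.

It suffices to prove (1) for a unit vector $u$. For $t>0$, let $T=I+(t-1)uu^\top$, which multiplies $u$ by $t$ and fixes $u^\perp$. The pair $(TW_1,W_2T^{-1})$ still satisfies the constraint, and the cost changes by

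$$(t^2-1)\|H^\top u\|^2+(t^{-2}-1)\|W_2u\|^2 .$$

By minimality, the derivative at $t=1$ vanishes. This is (1). □

## B PROOFS OF THE SUBSPACE AND DIMENSION THEOREMS

We use two elementary facts. First, an orthogonal projection strictly shortens every vector outside its range. Second, if $\|Mx\|^2\le c\|x\|^2$ for all $x$, then equality holds exactly when $M^\top Mx=cx$, because $cI-M^\top M$ is positive semidefinite.

### B.1 TASK COORDINATES AND PRINCIPAL AXES

*Proof of Theorem 2.4.* (a) By Assumption 1, every $f\in\mathbb R^{D_s}$ satisfies

$$\|Z^\top f\|=\|\Pi Y^\top f\|\le\|Y^\top f\|=\sigma\|f\|. \tag{3}$$

Equality holds exactly when $Y^\top f$ lies in the range of $X^\top$, that is, when there are functions $g$ on states and $h$ on actions with

$$f(s_i')=g(s_i)+h(a_i)\qquad\text{for all }i. \tag{4}$$

If (4) holds, the stay transition at $s_i$ gives $f(s_i)=g(s_i)+h(a_0)$. Subtracting yields (2) with $\delta=h-h(a_0)$. Conversely, (2) gives (4) with $g=f$ and $h=\delta$. So equality holds in (3) exactly for $f\in\mathcal F$, and for these $f$ we have $Z^\top f=Y^\top f$. Since $\mathbf 1\in\mathcal F$, the bound is attained, and (a) follows.

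(b) Taking $u=W_2^\top f$ in (1) and using $W_2H=Z$ gives

$$\|W_2W_2^\top f\|=\|Z^\top f\|\le\sigma\|f\|,$$

with equality exactly on $\mathcal F$. Expanding $f$ in an orthonormal eigenbasis of the positive semidefinite matrix $W_2W_2^\top$ shows that its largest eigenvalue is $\sigma$, with eigenspace $\mathcal F$.

Hence $W_2^\top W_2$ has largest eigenvalue $\sigma$, with eigenspace $W_2^\top\mathcal F$. Indeed, for each $\lambda>0$, the map $W_2^\top$ is a bijection from $\ker(W_2W_2^\top-\lambda I)$ to $\ker(W_2^\top W_2-\lambda I)$, with inverse $W_2/\lambda$.

Using (1) again, every $u\in\mathbb R^{D_h}$ satisfies

$$\|CH^\top u\|^2\;\le\;\|H^\top u\|^2=\|W_2u\|^2\;\le\;\sigma\|u\|^2. \tag{5}$$

The left side equals $u^\top HCH^\top u$. So the eigenvalues of $HCH^\top$ are at most $\sigma$, and the dominant PCA subspace consists of the $u$ for which both inequalities are equalities.

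The second is an equality exactly when $u=W_2^\top f$ with $f\in\mathcal F$. In that case $H^\top u=Z^\top f=Y^\top f$, whose entries sum to $n_{\rm vis}\sum_sf(s)$. The first is then an equality exactly when $f\perp\mathbf 1$. Therefore

$$\ker(HCH^\top-\sigma I)=W_2^\top(\mathcal F\cap\mathbf 1^\perp).$$

Finally, for $f\in\mathcal F\cap\mathbf 1^\perp$,

$$\|W_2^\top f\|^2=f^\top W_2W_2^\top f=\sigma\|f\|^2,\qquad CH^\top W_2^\top f=Y^\top f=\big(f(s_i')\big)_{i=1}^P .$$

These identities give the isometry and the scores. Since $\mathbf 1\in\mathcal F$, we conclude that $d_{\rm task}=\dim(\mathcal F\cap\mathbf 1^\perp)=\dim\mathcal F-1$. □

### B.2 COMPONENTS, INCREMENTS AND INVERSE ACTIONS

*Proof of Theorem 2.5.* By Assumption 3, each $f\in\mathcal F$ determines its $\delta$ in (2). The linear map $f\mapsto\delta$ has rank $d_{\rm inc}$ by definition. Its kernel consists of the functions that are constant on each component, and so has dimension $G$. Thus $\dim\mathcal F=G+d_{\rm inc}$, and Theorem 2.4 gives the formula.

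Under the additional hypothesis, applying (2) to a stay transition gives $\delta(a_0)=0$. Applying it to a transition and its reverse gives $\delta(\bar a)=-\delta(a)$. So $\delta$ is determined by $p$ of its entries, and $d_{\rm inc}\le p$. The bound on $d_{\rm task}$ follows. □

**Remark B.1.** Theorem 2.4 and the formula $d_{\rm task}=G-1+d_{\rm inc}$ hold under a weaker form of Assumption 2. Suppose that each state $s$ has an observed self-transition with some label $a_0(s)$, and that $a_i=a_j$ implies $a_0(s_i)=a_0(s_j)$. The subtraction after (4) now gives

$$f(s_i')-f(s_i)=h(a_i)-h\big(a_0(s_i)\big),$$

which still depends only on $a_i$. The rest of the argument is unchanged. This covers maps with disjoint sets of action labels, each with its own stay action.
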